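# A Fourth-Root Law for Variance-Aware Distributionally Robust Off-Dynamics Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in $d$-rectangular linear distributionally robust Markov decision processes (DRMDPs), under the fail-state and coverage assumptions of Liu, Wang and Xu (2024). Each transition is a mixture of $d$ unknown factor distributions with known weights. Existing variance-aware algorithms use the variance $\sigma^2$ of the value function under the mixture. We determine what can be gained from the variance $\tau^2$ inside the factors, which may be far smaller. Let $K$ be the number of episodes, $H$ the horizon, $\rho\le 3/4$ the uncertainty level and $L=\min\{H,1/\rho\}$. For $\sigma\le\min\{L,d^{1/3}\}$ and $K\ge dL^2$, the minimax average suboptimality is

$$\widetilde\Theta\Big(L\cdot\min\big\{\sigma\,(d/K)^{1/2},\ \tau\,(d/K)^{1/4}\big\}\Big),$$

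up to an additive $\widetilde O(dL^4/K)$. For constant $\rho$, our bounds match up to logarithms for all $\sigma$, $\tau$ and $K$. Thus cumulative regret is polylogarithmic in $K$ when $\tau=0$, but no algorithm has regret scaling as $\tau\sqrt K$. The upper bound is attained by a trimmed regression that knows neither $\sigma$ nor $\tau$ and switches policies at most $\log_2K$ times.

## 1 Introduction

Off-dynamics reinforcement learning (RL) trains a policy in one environment and deploys it in another. DRMDPs model this problem by maximizing the worst value over a set of transition kernels (Iyengar, 2005; Nilim and El Ghaoui, 2005). For large state spaces, a standard model is the $d$-rectangular linear DRMDP (Ma et al., 2022; Liu and Xu, 2024a). Its nominal kernel is

$$P_h^0(\cdot|s,a)=\sum_{i=1}^d\phi_i(s,a)\,\mu^0_{h,i}(\cdot),$$

where the weights $\phi_i$ are known and the factor distributions $\mu^0_{h,i}$ are not.

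Liu, Wang and Xu (2024) introduced variance-weighted regression to the online version of this problem. Under a coverage assumption, their algorithm We-DRIVE-U has average suboptimality $\widetilde O((dHL+H^{3/2})/\sqrt K+d^{15}H^{13}/K)$. Its weights estimate the transition variance, which has two parts:

$$\mathrm{Var}_{P^0_h(\cdot|s,a)}V=\underbrace{\sum_i\phi_i\,\mathrm{Var}_{\mu^0_{h,i}}V}_{\text{inside the factors}}+\underbrace{\sum_i\phi_i\big(\mathbb E_{\mu^0_{h,i}}V-\mathbb E_{P^0_h(\cdot|s,a)}V\big)^2}_{\text{between the factors}}.\tag{1.1}$$

The second part comes from a random choice whose law the learner already knows. It can account for all of the variance: in the hard instance of Liu, Wang and Xu (2024), every factor is a point mass. This leads to the following questions.

> *Must a learner pay for the noise created by the known weights? How far can variance-aware guarantees be improved when the factors are nearly deterministic?*

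We answer both. Let $\sigma^2$ and $\tau^2$ bound the variance of the optimal robust value under the transitions and under the factors, respectively. Our **main contributions** are as follows.

- We give an algorithm, Trim-DRVI, with average suboptimality
$$\widetilde O\Big(L\min\big\{\sigma\sqrt{d/K},\ \tau(d/K)^{1/4}\big\}+dL^4/K\Big).$$
Even in the worst case, its leading term is smaller than that of We-DRIVE-U by a factor of $\sqrt d\,H/L$. At $\tau=0$ the leading term vanishes.
- We prove a lower bound that matches the leading term whenever $\sigma\le\min\{L,d^{1/3}\}$. Hence the fourth root is unavoidable. More generally, we find the minimax rate for every bound on a *spread function* of the factors, which records their tail behavior.
- For $\rho>0$, we show that the dependence on the coverage constant is also sharp. The instances have two actions with identical rewards and identical nominal transitions, so all of their difficulty is caused by robustness.

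**Novelty in Algorithm and Hard Instance Design.** Earlier algorithms solve one dual problem per factor. We solve it at two other radii and subtract the results, which cancels the regression error accumulated below the support of the factor's values. Our hard instances place a small contamination in nearly deterministic factors and hide it behind the mixing noise.

**Technical Challenges.** Regression weights can be negative, so the estimated dual objective need not be concave. The lower bound must also satisfy coverage for every policy at every step. Coverage forces the environment to reveal information about every factor, and the states that provide it must themselves be generated by factors of small variance.

**Notations.** We write $[n]=\{1,\dots,n\}$, $[v]_\alpha=\min\{v,\alpha\}$ and $v_+=\max\{v,0\}$. The $i$-th unit vector is $\mathbf 1_i$, indicators are $\mathbb I\{\cdot\}$, and $\|\cdot\|_\infty$ is the supremum norm. The relations $\lesssim,\gtrsim$ hide absolute constants. A tilde, as in $\widetilde O$, also hides powers of $\log(dLK/\delta)$.

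## 2 Related Work

**Distributionally Robust MDPs.** Tabular DRMDPs with total variation (TV) uncertainty are studied by Shi et al. (2023) with a generative model and by Lu et al. (2024) online. Factor-wise uncertainty sets go back to Goyal and Grand-Clément (2023). For offline linear DRMDPs, Liu and Xu (2024b) and Wang, Shi and Chi (2024) give bounds in terms of the transition variance.

The closest work to ours is Liu, Wang and Xu (2024), which improves the first online result of Liu and Xu (2024a). Later online work treats Markov games (Zheng and Lin, 2025), policy optimization (Gu et al., 2025) and general function classes (Ghosh, Atia and Wang, 2025). We know of no earlier bound that depends on the variance inside the factors.

**Variance-Aware RL and Robust Estimation.** Variance-dependent guarantees for standard MDPs also use the transition variance (Zanette and Brunskill, 2019; Zhou, Gu and Szepesvári, 2021; He et al., 2023; Zhao et al., 2026).

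Several of our tools are borrowed.

- Estimating mixture components by signed, weighted empirical distributions is classical (Maiboroda and Sugakova, 2012).
- The error $\tau\sqrt\epsilon$ of mean estimation under $\epsilon$-contamination, attained by trimming, is known in robust statistics (Steinhardt, Charikar and Valiant, 2018; Lugosi and Mendelson, 2021). Our data are uncontaminated. We show that unmixing them has the same cost as contamination at level $\sqrt{d/K}$.
- We use reference values as in Sidford et al. (2018) and Xiong et al. (2023), and greedy play under coverage as in Bastani, Bayati and Khosravi (2021).
- Our first lower bound uses hypercube actions as in Zhou, Gu and Szepesvári (2021).

## 3 Preliminary

A DRMDP has a state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H$ and an uncertainty level $\rho$. Throughout,

$$\rho\in[0,3/4],\qquad\gamma=1-\rho,\qquad L=\min\{H,1/\rho\}.$$

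Policies are Markov and may be randomized. We use the three assumptions of Liu, Wang and Xu (2024).

**Assumption 3.1 (Linear structure).** A known map $\phi$ sends $\mathcal S\times\mathcal A$ to the probability simplex in $\mathbb R^d$. The rewards $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ are known. The nominal kernel is $P_h^0=\sum_i\phi_i\mu_{h,i}^0$ for unknown probability measures $\mu_{h,i}^0$.

**Assumption 3.2 (Fail state).** Some state $s_f$ has zero reward and is absorbing under $P^0$.

**Assumption 3.3 (Coverage).** For some $\kappa>0$, every policy $\pi$ and step $h$ satisfy $\mathbb E^{P^0}_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\kappa I$.

Necessarily $\kappa\le1/d$. Liu, Wang and Xu (2024) take $\kappa$ of order $1/d$, as do our abstract and introduction. Initial states are drawn independently from a fixed distribution. With a deterministic initial state and $d\ge2$, coverage would fail at $h=1$.

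At each $(h,s,a)$, the adversary may replace each factor by any distribution within TV distance $\rho$. Let $V_h^\pi,Q_h^\pi$ be the resulting worst-case values, and let $V_h^\star,Q_h^\star$ be their optima. In episode $k$, the learner chooses $\pi^k$ from past data and runs it under $P^0$. Its loss is

$$\mathrm{AveSubopt}(K)=\frac1K\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

For bounded $V\ge0$, define

$$S^V_{h,i}(t)=\mu^0_{h,i}(V>t),\qquad z^V_{h,i}(\alpha)=\mathbb E_{\mu^0_{h,i}}[V]_\alpha=\int_0^\alpha S^V_{h,i}(t)\,dt,$$

$$\mathcal T_{h,i}V=\max_{\alpha\ge0}\{z^V_{h,i}(\alpha)-\rho\alpha\}=\int_0^\infty\big(S^V_{h,i}(t)-\rho\big)_+dt.\tag{3.1}$$

**Proposition 3.4 (Liu and Xu, 2024a).** Under Assumptions 3.1 and 3.2, $Q_h^\pi=r_h+\sum_i\phi_i\mathcal T_{h,i}V_{h+1}^\pi$ and $V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a)$. Likewise, $Q_h^\star=r_h+\sum_i\phi_i\mathcal T_{h,i}V^\star_{h+1}$ and $V_h^\star=\max_aQ_h^\star$.

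We will use the following fact several times. If $g:[0,1]\to\mathbb R$ is nondecreasing and $g(0)=0$, then

$$V\mapsto\int_0^\infty g\big(S^V_{h,i}(t)\big)\,dt\quad\text{is $g(1)$-Lipschitz in }\|\cdot\|_\infty.\tag{3.2}$$

Indeed, this map is monotone, and adding a constant $c\ge0$ to $V$ adds $cg(1)$ to it. In particular $\mathcal T_{h,i}$ is $\gamma$-Lipschitz, so all robust values lie in $[0,L]$. This is the range shrinkage property of Liu and Xu (2024b).

**Definition 3.5.** The *transition variance*, *factor variance* and *spread function* of an instance $\mathcal M$ are

$$\sigma_{\mathcal M}^2=\sup_{h,s,a}\mathrm{Var}_{P_h^0(\cdot|s,a)}V^\star_{h+1},\qquad\tau_{\mathcal M}^2=\max_{h,i}\mathrm{Var}_{\mu^0_{h,i}}V^\star_{h+1},\qquad\omega_{\mathcal M}(u)=\max_{h,i}\omega_{h,i}^{V^\star_{h+1}}(u),$$

where

$$\omega^V_{h,i}(u)=\int_0^\infty\min\big\{u,\ S^V_{h,i}(t),\ 1-S^V_{h,i}(t)\big\}\,dt.$$

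Call a function $\psi\ge0$ a *profile* if $\psi(u)$ is nondecreasing and $\psi(u)/u$ is nonincreasing. Every spread function is a profile. By Chebyshev's inequality,

$$\omega_{\mathcal M}(u)\le\int_{\mathbb R}\min\{u,\tau_{\mathcal M}^2/t^2\}\,dt=4\tau_{\mathcal M}\sqrt u.\tag{3.3}$$

## 4 Algorithm Design

We use the dual oracle of Liu, Wang and Xu (2024). Given a continuous $f:[0,L]\to\mathbb R$ and a radius $r$, it returns

$$D_r(f)=\max_{\alpha\in[0,L]}\{f(\alpha)-r\alpha\}.$$

Our inputs are piecewise linear, so the oracle can be implemented by sorting their breakpoints.

### 4.1 Trimmed Regression for Online DRMDPs

Fix a step $h$, a coordinate $i$ and a batch $I$ of episodes. Write $\phi^k=\phi(s_h^k,a_h^k)$. The least-squares estimate of $z^V_{h,i}$ is

$$\hat z^I_{h,i}[V](\alpha)=\sum_{k\in I}w_k\,[V(s^k_{h+1})]_\alpha,\qquad w_k=\mathbf 1_i^\top(\Lambda_h^I)^{-1}\phi^k,\qquad\Lambda_h^I=\sum_{k\in I}\phi^k\phi^{k\top}.\tag{4.1}$$

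Its error has a small *derivative* in $\alpha$. A single call to $D_\rho$ accumulates this error from $0$ up to the maximizer. To cancel it, we use

$$\mathrm{Trim}_\epsilon(f)=\frac{\gamma}{\gamma-2\epsilon}\Big(D_{\rho+\epsilon}(f)-D_{1-\epsilon}(f)\Big).\tag{4.2}$$

**Example 4.1.** Take two point-mass factors with values $1$ and $0$. Observe $n$ transitions, split evenly between the features $(1/3,2/3)$ and $(2/3,1/3)$. An estimator $\sum_kw_kV(s^k_{h+1})$ with fixed weights that is unbiased for the first factor's mean in every model has $\sum_kw_k\phi^k=\mathbf 1_1$. Hence $\sum_kw_k=1$, and its variance is at least $2/(9n)$. In contrast, Lemma A.1 shows that (4.2) returns the robust backup *exactly* whenever the derivative of the error is at most $\epsilon\le1/16$ in absolute value.

### 4.2 Reference Values and a Variance Safeguard

Set

$$T=\min\{H,\lceil2L\log(2LK)\rceil\},\qquad\iota=\log(3dTK/\delta).$$

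Note that $L\le T\lesssim L\iota$. We plan only for the first $T$ steps. Epoch $j$ consists of a batch $I_0$ of $n_j=2^jT$ episodes and batches $I_1,\dots,I_T$ of $2^j$ episodes each.

At step $h$, let $V=\hat V^j_{h+1}$ be the current value estimate and $W=\hat V^{j-1}_{h+1}$ the previous one. Define

$$\hat z=\hat z^{I_0}_{h,i}[W]+\hat z^{I_h}_{h,i}[V]-\hat z^{I_h}_{h,i}[W],\qquad\epsilon=6\sqrt{\iota/\lambda_{\min}(\Lambda_h^{I_0})}.\tag{4.3}$$

Trimming introduces bias, which is wasteful when the transition variance is already small. We therefore restrict the trimmed estimate to a confidence interval around the ordinary one. With $w_k$ the weights of batch $I_0$, let

$$\hat m_k=\sum_{l=1}^d\phi^k_l\,\hat z^{I_0}_{h,l}[W](L),\qquad\hat v^2=\sum_{k\in I_0}w_k^2\big(W(s^k_{h+1})-\hat m_k\big)^2,\qquad R=\sqrt{2\iota}\,\hat v+L\epsilon^2.$$

The estimate of the robust backup is

$$\hat\nu_{h,i}=\mathrm{median}\big\{D_\rho(\hat z)-R,\ \ \mathrm{Trim}_\epsilon(\hat z),\ \ D_\rho(\hat z)+R\big\}.\tag{4.4}$$

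**Algorithm 1: Trimmed Distributionally Robust Value Iteration (Trim-DRVI)**

Set $\hat V^0_h=0$ for all $h$, and choose any policy $\hat\pi^0$. For $j=1,2,\dots$, until $K$ episodes have been played:

1. Run $\hat\pi^{j-1}$ to collect $I_0,I_1,\dots,I_T$. Set $\hat V^j_{T+1}=0$.
2. For $h=T,\dots,1$:
   - If $\Lambda_h^{I_0}$ or $\Lambda_h^{I_h}$ is singular, or if $\epsilon>1/16$, set $\hat\nu_h=0$. Otherwise compute each $\hat\nu_{h,i}$ by (4.4).
   - Set $\hat Q_h^j=r_h+\langle\phi,\hat\nu_h\rangle$, and let $\hat\pi_h^j$ be greedy for $\hat Q_h^j$.
   - Let $\hat V_h^j$ be $\max_a\hat Q_h^j(\cdot,a)$ clipped to $[0,L]$.
3. Choose $\hat\pi_h^j$ arbitrarily for $h>T$.

### 4.3 Algorithm Interpretation

**Remark 4.2.** The algorithm takes none of $\kappa$, $\sigma_{\mathcal M}$, $\tau_{\mathcal M}$ or $\omega_{\mathcal M}$ as input. Within an epoch, $\hat V^j_{h+1}$ is independent of batch $I_h$. We therefore need no covering argument over value functions.

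**Remark 4.3.** At most $\log_2K$ epochs are completed. Trim-DRVI thus makes at most $\log_2K$ policy switches and $3dT\log_2K$ oracle calls. The corresponding bounds for We-DRIVE-U are $\widetilde O(dH)$ and $\widetilde O(d^2H)$, up to a factor of $\log H$.

## 5 Theoretical Analysis

We begin with an instance-dependent upper bound.

**Theorem 5.1.** Suppose Assumptions 3.1–3.3 hold, and let $\epsilon_\star=(\kappa K)^{-1/2}$. For every $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Trim-DRVI satisfies

$$\mathrm{AveSubopt}(K)\lesssim\sqrt\iota\,L\min\big\{\sigma_{\mathcal M}\epsilon_\star,\ \omega_{\mathcal M}(\epsilon_\star)\big\}+\frac{L^4\iota^2}{\kappa K}.$$

In particular, by (3.3),

$$\mathrm{AveSubopt}(K)\le\widetilde O\bigg(L\min\Big\{\frac{\sigma_{\mathcal M}}{(\kappa K)^{1/2}},\ \frac{\tau_{\mathcal M}}{(\kappa K)^{1/4}}\Big\}+\frac{L^4}{\kappa K}\bigg).$$

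For the lower bounds, fix $d,H,\rho,K$. Let $\mathfrak R_{\rm var}(\kappa,\sigma,\tau)$ be the minimax expected average suboptimality over instances that satisfy Assumptions 3.1–3.3 and have $\sigma_{\mathcal M}\le\sigma$ and $\tau_{\mathcal M}\le\tau$. For a profile $\psi$, define $\mathfrak R_{\rm spr}(\kappa,\sigma,\psi)$ in the same way, with $\omega_{\mathcal M}\le\psi$ replacing $\tau_{\mathcal M}\le\tau$. The learner may know all of these parameters. Theorem 5.1 with $\delta=1/(2K)$ bounds both quantities from above.

**Theorem 5.2.** There is an absolute constant $c_0>0$ such that the following hold for $d\ge8$, $H\ge2$, $\kappa\le c_0/d$, every $\tau\ge0$ and every profile $\psi$.

(a) If $0\le\sigma\le\min\{L,d^{1/3}\}$ and $K\ge dL^2$, then

$$\mathfrak R_{\rm var}(\kappa,\sigma,\tau)\gtrsim L\min\big\{\sigma\sqrt{d/K},\ \tau(d/K)^{1/4}\big\},$$

$$\mathfrak R_{\rm spr}(\kappa,\sigma,\psi)\gtrsim L\min\big\{\sigma\sqrt{d/K},\ \psi\big(\sqrt{d/K}\big)\big\}.$$

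(b) For every $\sigma\ge0$ and $K\ge1$, both quantities are $\gtrsim L\min\{1,d/K\}$.

**Remark 5.3.** At $\kappa=c_0/d$, part (a) matches the leading term of Theorem 5.1 for every profile. It also rules out the usual form of a variance-dependent bound. Take $\sigma=1$ and $\tau=(d/K)^{1/4}$. Then $\tau\to0$ as $K$ grows, while the lower bound remains of order $K^{-1/2}$. So no algorithm guarantees

$$C(d,H)\cdot\widetilde O\big(\tau_{\mathcal M}^{\,a}K^{-1/2}+K^{-b}\big)$$

for any $a>0$, $b>1/2$ and any function $C$.

The next theorem treats arbitrarily weak coverage.

**Theorem 5.4.** Let $\rho>0$, $d\ge8$, $H\ge2$, $\kappa\le c_0/d$, $0\le\sigma\le1$ and $K\ge1$. Put $\bar\epsilon=\min\{\rho,(\kappa K)^{-1/2}\}$. For every $\tau\ge0$ and every profile $\psi$,

$$\mathfrak R_{\rm var}(\kappa,\sigma,\tau)\gtrsim L\min\{\sigma\bar\epsilon,\ \tau\sqrt{\bar\epsilon}\},\qquad\mathfrak R_{\rm spr}(\kappa,\sigma,\psi)\gtrsim L\min\{\sigma\bar\epsilon,\ \psi(\bar\epsilon)\}.$$

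These bounds hold on instances with two actions whose rewards and nominal transitions do not depend on the action.

**Remark 5.5.** For $K\ge1/(\kappa\rho^2)$, Theorem 5.4 matches the leading term of Theorem 5.1, including its dependence on $\kappa$. On these instances every policy is optimal for the non-robust problem.

For a constant uncertainty level, the bounds match at all sample sizes.

**Corollary 5.6.** Fix $\rho\in(0,3/4]$. For all $d\ge8$, $H\ge2$, $K\ge1$, $\sigma\in[0,L]$ and $\tau\ge0$,

$$\mathfrak R_{\rm var}(c_0/d,\sigma,\tau)=\widetilde\Theta\bigg(\min\Big\{1,\ \frac dK+\min\Big\{\sigma\Big(\frac dK\Big)^{1/2},\ \tau\Big(\frac dK\Big)^{1/4}\Big\}\Big\}\bigg),$$

with constants depending only on $\rho$.

*Proof.* Here $L\le1/\rho$ is bounded. The upper bound follows from Theorem 5.1 and the trivial bound $L$. For $K<dL^2$, Theorem 5.2(b) gives a constant lower bound. For $K\ge dL^2$, combine part (b) with part (a) applied to $\min\{\sigma,1\}\ge\sigma/L$. ∎

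The condition $\sigma\le L$ loses nothing, since all values lie in $[0,L]$.

## 6 Discussion on the Tightness of the Bounds

For constant $\rho$, $\sigma=1$ and $0<\tau<1$, Corollary 5.6 gives three phases of learning.

| Episodes | Minimax average suboptimality | Cumulative regret |
|---|---|---|
| $1\le K/d\le\tau^{-4/3}$ | $\widetilde\Theta(d/K)$ | $\widetilde\Theta(d)$ |
| $\tau^{-4/3}\le K/d\le\tau^{-4}$ | $\widetilde\Theta(\tau(d/K)^{1/4})$ | $\widetilde\Theta(\tau d^{1/4}K^{3/4})$ |
| $K/d\ge\tau^{-4}$ | $\widetilde\Theta(\sqrt{d/K})$ | $\widetilde\Theta(\sqrt{dK})$ |

A small factor variance therefore helps for about $d/\tau^4$ episodes. After that, the learner pays in full for the mixing noise in (1.1).

Liu, Wang and Xu (2024) state a lower bound $\Omega(d\sqrt H L/\sqrt K)$, and conjecture the rate $dH/\sqrt K$ for constant $\rho$. Neither holds under the assumptions of their upper bound, because Theorem 5.1 gives $\widetilde O(\sqrt{d/K})$ for constant $\rho\le3/4$. This is not a formal contradiction with their lower bound, which is not stated under coverage. Its instances start from a fixed state, and their features depend on the hidden parameter.

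Our results leave three things open. We do not determine the rate for every $\tau$ when $d^{1/3}<\sigma\le L$, a range that is empty if $d\ge L^3$. The lower-order term is located only between $dL/K$ and $dL^4/K$. Finally, we do not treat $\rho>3/4$.

## 7 Conclusion

We determined how far variance-aware guarantees for online linear DRMDPs can be improved by using the variance inside the factors. This variance enters at the rate $(d/K)^{1/4}$, whereas the transition variance enters at the rate $(d/K)^{1/2}$. Two extra oracle calls per backup suffice to attain the better of the two without knowing either variance.

## A Proof of the Upper Bound on the Suboptimality of Trim-DRVI

### A.1 Technical Lemmas

**Lemma A.1 (Trimming).** Let $V:\mathcal S\to[0,L]$, let $\epsilon\le1/16$, and let $A:[0,L]\to\mathbb R$ be $\epsilon$-Lipschitz. Then

$$\big|\mathrm{Trim}_\epsilon(z^V_{h,i}+A)-\mathcal T_{h,i}V\big|\le4\omega^V_{h,i}(\epsilon)\le4\omega_{\mathcal M}(\epsilon)+8\epsilon\|V-V^\star_{h+1}\|_\infty.$$

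Define

$$\zeta=\frac1{100L},\qquad\epsilon_j=6\sqrt{\frac{2\iota}{\kappa n_j}},\qquad\Psi(u)=\min\{\sigma_{\mathcal M}u,\ \omega_{\mathcal M}(u)\},\qquad\chi_j=4\Psi(\epsilon_j)+3L\epsilon_j^2.$$

Let $j_0$ be the first $j$ with $\epsilon_j\sqrt T\le\zeta$. Then

$$n_{j_0}\lesssim TL^2\iota/\kappa\lesssim L^3\iota^2/\kappa.\tag{A.1}$$

Dropping the indices $h,i$, decompose (4.3) as $\hat z=z^V+A+B$, where

$$A=\hat z^{I_0}[W]-z^W,\qquad B=\big(\hat z^{I_h}[V]-\hat z^{I_h}[W]\big)-\big(z^V-z^W\big).$$

**Lemma A.2 (Good event).** With probability at least $1-\delta$, the following hold for all completed epochs $j\ge j_0$, all $h\le T$ and all $i$.

1. Both Gram matrices are invertible, $\epsilon\le\epsilon_j\le\zeta$, and $A$ is $\epsilon$-Lipschitz.
2. $\|B\|_\infty\le\zeta\|V-W\|_\infty$.
3. $\|A\|_\infty\le R$, and $2R\le\epsilon(\sigma_{\mathcal M}+\|W-V^\star_{h+1}\|_\infty)+3L\epsilon^2$.

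We track the distance from the estimate to both the optimal value and the value of the greedy policy:

$$e_h^j=\max\big\{\|\hat V_h^j-V_h^\star\|_\infty,\ \|\hat V_h^j-V_h^{\hat\pi^j}\|_\infty\big\}\le L.$$

**Lemma A.3 (One-step error).** On the good event, for completed epochs $j\ge j_0$ and $h\le T$,

$$e_h^j\le(\gamma+12\zeta)e^j_{h+1}+5\zeta e^{j-1}_{h+1}+\chi_j.$$

### A.2 Proof of Theorem 5.1

We work on the good event. First note that

$$\sum_{t=0}^{T-1}(\gamma+12\zeta)^t\le2L.\tag{A.2}$$

If $L=H$, each term is at most $e^{0.12}$. If $L=1/\rho$, the ratio of the series is $1-0.88\rho$.

Define

$$\Gamma_h=L(1-\rho/2)^{T+1-h}\,\mathbb I\{T<H\},\qquad E_{j_0-1}=L,\qquad E_j=E_{j-1}/10+2L\chi_j.$$

We claim that $e_h^j\le E_j+\Gamma_h$ for all $j\ge j_0-1$ and $h\le T+1$. This is clear for $j=j_0-1$.

Suppose it holds for $j-1$. If $T<H$, then $L=1/\rho$, so $\gamma+17\zeta\le1-\rho/2$. Thus $(\gamma+17\zeta)\Gamma_{h+1}\le\Gamma_h$ in all cases. Lemma A.3 gives

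$$e_h^j-\Gamma_h\le(\gamma+12\zeta)(e^j_{h+1}-\Gamma_{h+1})+5\zeta E_{j-1}+\chi_j.$$

Since $e^j_{T+1}\le\Gamma_{T+1}$, (A.2) yields $e_h^j-\Gamma_h\le2L(5\zeta E_{j-1}+\chi_j)=E_j$. This proves the claim.

The choice of $T$ gives $\Gamma_1\le1/K$. Hence $\hat\pi^j$ has suboptimality at most $2e_1^j\le2E_j+2/K$ at every initial state. It is played for at most $4n_j$ episodes. The first $j_0$ epochs contain at most $4n_{j_0}$ episodes. With $J$ the last completed epoch,

$$K\cdot\mathrm{AveSubopt}(K)\le4Ln_{j_0}+8\sum_{j=j_0}^Jn_jE_j+2.$$

Summing the identity $n_jE_j=n_{j-1}E_{j-1}/5+2Ln_j\chi_j$ gives

$$\sum_{j=j_0}^Jn_jE_j\lesssim Ln_{j_0}+L\sum_{j=j_0}^Jn_j\chi_j.$$

Now $\Psi$ is a profile and $\epsilon_j\ge\epsilon_\star$, so

$$\Psi(\epsilon_j)\le\frac{\epsilon_j}{\epsilon_\star}\Psi(\epsilon_\star)=6\sqrt{2\iota K/n_j}\,\Psi(\epsilon_\star).$$

Also $\sum_{j\le J}\sqrt{n_j}\lesssim\sqrt K$, $n_j\epsilon_j^2=72\iota/\kappa$ and $J\lesssim\iota$. Therefore

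$$\sum_{j=j_0}^Jn_j\chi_j\lesssim\sqrt\iota\,K\Psi(\epsilon_\star)+L\iota^2/\kappa.$$

Combining these bounds with (A.1) proves the theorem. ∎

## B Proof of the Technical Lemmas

### B.1 Proof of Lemma A.1

Write $S=S^V_{h,i}$ and $f=z^V_{h,i}+A$. Let $\alpha_r$ be a maximizer in $D_r(f)$. The map $r\mapsto D_r(f)$ is convex and Lipschitz, with subgradient $-\alpha_r$. Hence

$$D_{\rho+\epsilon}(f)-D_{1-\epsilon}(f)=\int_{\rho+\epsilon}^{1-\epsilon}\alpha_r\,dr.$$

The function $f(t)-rt$ is absolutely continuous, with derivative $S(t)+A'(t)-r$ almost everywhere. As $S$ is nonincreasing, this derivative is positive on the initial interval where $S>r+\epsilon$. It is negative on the final interval where $S<r-\epsilon$. Thus, even if $f$ is not concave,

$$\int_0^L\mathbb I\{S(t)>r+\epsilon\}\,dt\le\alpha_r\le\int_0^L\mathbb I\{S(t)\ge r-\epsilon\}\,dt.$$

Let $c=\gamma/(\gamma-2\epsilon)\le2$. Integrating over $r$ gives

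$$\int_0^Lg_-(S(t))\,dt\le\mathrm{Trim}_\epsilon(f)\le\int_0^Lg_+(S(t))\,dt,$$

where

$$g_-(s)=c(s-\rho-2\epsilon)_+,\qquad g_+(s)=\min\{c(s-\rho)_+,\gamma\}.$$

On $[0,1]$ we have $g_-(s)\le(s-\rho)_+\le g_+(s)$. By (3.1), $\mathcal T_{h,i}V$ lies between the same two integrals.

The difference $g_+(s)-g_-(s)$ is at most $2c\epsilon$. It is also at most $g_+(s)\le cs$, and at most $g_-(1)-g_-(s)\le c(1-s)$. So it is at most $4\min\{\epsilon,s,1-s\}$. This proves the first inequality.

For the second, write

$$\min\{\epsilon,s,1-s\}=\min\{s,\epsilon\}-(s-1+\epsilon)_+.$$

Both functions on the right are nondecreasing, vanish at $0$ and equal $\epsilon$ at $1$. By (3.2), $V\mapsto\omega^V_{h,i}(\epsilon)$ is $2\epsilon$-Lipschitz. ∎

### B.2 Proof of Lemma A.2

Fix $j\ge j_0$, $h$ and $i$, and condition on the earlier epochs. Then $W$ is fixed, and the episodes of epoch $j$ are i.i.d.

**Gram matrices.** Each batch has at least $2^j\ge8\iota/\kappa$ episodes. By Lemma D.1, for each $I\in\{I_0,I_h\}$,

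$$\lambda_I:=\lambda_{\min}(\Lambda_h^I)\ge\kappa|I|/2$$

except with probability $de^{-\iota}$. This gives $\epsilon\le\epsilon_j$ and $6\sqrt{\iota/\lambda_{I_h}}\le\epsilon_j\sqrt T\le\zeta$.

The weights in (4.1) satisfy

$$\sum_kw_k\phi^k=\mathbf 1_i,\qquad\|w\|_2^2=\big((\Lambda_h^I)^{-1}\big)_{ii}\le1/\lambda_I,\qquad\|w\|_\infty\le1/\lambda_I.$$

Condition on the pairs $(s_h^k,a_h^k)_{k\in I}$. The next states $X_k=s^k_{h+1}$ are then independent. By the first identity, $\sum_kw_k\mathbb Ef(X_k)=\mathbb E_{\mu^0_{h,i}}f$ for every fixed bounded $f$.

**Part 1.** For almost every $\alpha$,

$$A'(\alpha)=-\sum_{k\in I_0}w_k\big(\mathbb I\{W(X_k)\le\alpha\}-\mathbb P(W(X_k)\le\alpha)\big).$$

Apply Lemma D.3 with $G=1$ and $F_0=F_1=W$. Except with probability $e^{-\iota}$, we get $|A'|\le6\sqrt\iota\|w\|_2\le\epsilon$.

**Part 2.** For $I=I_h$, condition also on all other batches of the epoch. This fixes $V$ and does not change the law of batch $I_h$. We have

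$$[V]_\alpha-[W]_\alpha=(V-W)\int_0^1\mathbb I\{(1-t)W+tV\le\alpha\}\,dt.$$

Except with probability $e^{-\iota}$, Lemma D.3 gives

$$\|B\|_\infty\le6\sqrt{\iota/\lambda_{I_h}}\,\|V-W\|_\infty\le\zeta\|V-W\|_\infty.$$

**Part 3.** Return to batch $I_0$. Put $M=L/\lambda_{I_0}$, so that $M\iota=L\epsilon^2/36$. Define

$$m_k=\mathbb EW(X_k),\qquad v^2=\sum_kw_k^2\,\mathrm{Var}\,W(X_k),\qquad\tilde v^2=\sum_kw_k^2\big(W(X_k)-m_k\big)^2.$$

The summands of $\tilde v^2$ lie in $[0,M^2]$, and their variances sum to at most $M^2v^2$. By Lemma D.2, except with probability $2e^{-\iota}$,

$$|\tilde v^2-v^2|\le Mv\sqrt{2\iota}+\tfrac23M^2\iota.$$

This implies $|\tilde v-v|\le3M\sqrt\iota$. The implication is immediate if $\tilde v+v\le3M\sqrt\iota$, and otherwise follows on dividing by $\tilde v+v$.

Part 1, applied to all $d$ coordinates, and $A(0)=0$ give $|\hat m_k-m_k|\le L\epsilon$. So $|\hat v-\tilde v|\le L\epsilon\|w\|_2$. Together,

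$$\sqrt\iota\,|\hat v-v|\le L\epsilon^2/6+L\epsilon^2/12=L\epsilon^2/4.\tag{B.1}$$

Truncation does not increase variance. Lemma D.2 therefore gives $|A(\alpha)|\le v\sqrt{2\iota}+\frac23M\iota$ at all points $\alpha\in\{L/n_j,2L/n_j,\dots,L\}$, except with probability $2n_je^{-\iota}$. Moving off this grid adds at most $\epsilon L/n_j\le L\epsilon^2/6$, because $\lambda_{I_0}\le n_j$. By (B.1),

$$\|A\|_\infty\le\sqrt{2\iota}\,\hat v+\Big(\frac{\sqrt2}4+\frac1{54}+\frac16\Big)L\epsilon^2\le R.$$

Finally, $v\le\|w\|_2(\sigma_{\mathcal M}+\|W-V^\star_{h+1}\|_\infty)$ and $\sqrt\iota\|w\|_2\le\epsilon/6$. With (B.1), this gives the stated bound on $2R$.

**Union bound.** The failure probability in epoch $j$ is at most $dT(2n_j+6)e^{-\iota}\le5dTn_je^{-\iota}$. The completed epochs satisfy $\sum_j2n_j\le K$. The total is therefore at most $3dTKe^{-\iota}=\delta$. ∎

### B.3 Proof of Lemma A.3

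Keep $\epsilon$ and $R$ fixed, and let $\Phi(f)$ be the right side of (4.4) with $f$ in place of $\hat z$. Each $D_r$ is 1-Lipschitz in $\|\cdot\|_\infty$, so $\Phi$ is 4-Lipschitz.

Put $f=z^V+A$. Since $\|A\|_\infty\le R$, the interval $[D_\rho(f)-R,D_\rho(f)+R]$ contains $\mathcal T_{h,i}V$. The number $\Phi(f)$ is the projection of $\mathrm{Trim}_\epsilon(f)$ onto this interval. Hence

$$|\Phi(f)-\mathcal T_{h,i}V|\le\min\big\{|\mathrm{Trim}_\epsilon(f)-\mathcal T_{h,i}V|,\ 2R\big\}\le\chi_j+8\zeta e^j_{h+1}+\zeta e^{j-1}_{h+1},$$

by Lemmas A.1 and A.2. Also $|\hat\nu_{h,i}-\Phi(f)|\le4\|B\|_\infty\le4\zeta(e^j_{h+1}+e^{j-1}_{h+1})$. Therefore

$$|\hat\nu_{h,i}-\mathcal T_{h,i}\hat V^j_{h+1}|\le\chi_j+12\zeta e^j_{h+1}+5\zeta e^{j-1}_{h+1}.\tag{B.2}$$

The operator $\mathcal T_{h,i}$ is $\gamma$-Lipschitz, and $\phi$ lies in the simplex. By Proposition 3.4, both $\|\hat Q_h^j-Q_h^\star\|_\infty$ and $\|\hat Q_h^j-Q_h^{\hat\pi^j}\|_\infty$ are at most $\gamma e^j_{h+1}$ plus the right side of (B.2).

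Maximize over actions in the first comparison, and evaluate at the greedy action in the second. Clipping to $[0,L]$ increases neither error. ∎

## C Proof of the Minimax Lower Bounds

We use the elementary inequality

$$\sum_{t=0}^{n-1}(1-q)^t\ge\tfrac12\min\{n,1/q\}\qquad(q\in[0,1]).\tag{C.1}$$

### C.1 Construction of Hard Instances

Fix $\Delta\in(0,L]$, and set

$$N=\max\{1,\Delta\},\qquad p=\frac1{3N},\qquad b=p\Delta.$$

Fix also a contamination level $\eta\in(0,p/4]$. Since $\gamma\ge1/4$, we have $\eta/\gamma\le p\le1/3$. In both families below, only the factors depend on the hidden parameter.

**Family I.** Let $m\ge1$ satisfy $2m+3\le d$. The action space is $\{\pm1\}^m$, and the hidden parameter is $\xi\in\{\pm1\}^{H\times m}$.

The *active states* are $x$, $y$ and the $2m$ *probes* $o_{l,c}$, for $l\in[m]$ and $c=\pm1$. The active coordinates are $U$, $Y$ and $X_{l,c}$. The features are

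$$\phi(x,a)=p\mathbf 1_U+p\mathbf 1_Y+\frac{1-2p}m\sum_{l=1}^m\mathbf 1_{X_{l,a_l}},$$

$$\phi(y,a)=p\mathbf 1_U+(1-p)\mathbf 1_Y,\qquad\phi(o_{l,c},a)=\tfrac12\big(\mathbf 1_{X_{l,c}}+\mathbf 1_Y\big).$$

The reward vector equals $b$ on the coordinates $X_{l,c}$ and $0$ elsewhere. The factor $\mu_U$ is uniform on the probes, $\mu_Y=\delta_y$, and

$$\mu_{h,X_{l,c}}=\begin{cases}\delta_x,&c=\xi_{h,l},\\(1-\eta)\delta_x+\eta\delta_y,&c\ne\xi_{h,l}.\end{cases}$$

In the second case, we call the factor and its probe *bad at step $h$*.

Each remaining coordinate belongs to its own absorbing *padding state*, which has a one-hot feature and zero reward. One padding state is $s_f$.

With probability $1/2$, the initial state is a uniform padding state. Otherwise, it is $x$ or $y$ with conditional probability $1/(2+2p)$ each, and is drawn from $\mu_U$ with conditional probability $p/(1+p)$.

**Family II.** Assume also that $\Delta\le1$ and $\eta\le\rho$, so $p=1/3$. Start from Family I with $m=1$, and drop the index $l$. Convert two padding coordinates into new coordinates $Y_{\pm1}$, and add two probes $o'_{\pm1}$. Set

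$$\phi(x,a)=\tfrac13\big(\mathbf 1_U+\mathbf 1_{Y_a}+\mathbf 1_{X_a}\big),\qquad\phi(o'_c,a)=\tfrac12\big(\mathbf 1_{X_c}+\mathbf 1_{Y_c}\big),$$

$$\mu_{h,Y_c}=\begin{cases}\delta_y,&c=\xi_h,\\(1-\eta)\delta_y+\eta\delta_x,&c\ne\xi_h.\end{cases}$$

The probe $o'_c$ is bad when $o_c$ is. For a parameter $\beta\in(0,1/4]$, let $\mu_U$ give mass $\beta$ to each $o_c$ and mass $1/2-\beta$ to each $o_c'$.

We have $\mu_{h,X_c}+\mu_{h,Y_c}=\delta_x+\delta_y$ for both values of $c$. Thus the rewards and nominal transitions do not depend on the action. Only the transitions from $o_{\pm1}$ depend on $\xi$.

### C.2 Properties of the Hard Instances

**Lemma C.1 (Occupancy).** In both families, under $P^0$, every policy and step satisfy

$$\mathbb P(s_h=x)\ge\frac1{24},\qquad\mathbb P(s_h=y)\ge\frac3{16},\qquad\mathbb P(s_h=o)=\frac{p\,\mu_U(o)}{2(1+p)}\quad\text{for each probe }o.$$

*Proof.* Condition on an active initial state, an event of probability $1/2$. The states $x$ and $y$ move to a probe drawn from $\mu_U$ with probability $p$. Probes never move to probes. So the total probe mass stays at $p/(1+p)\ge3p/4$.

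Let $q_h$ and $q'_h$ be the conditional masses of $x$ and $y$. Both start at $3/8$ or more. Each $X$-factor puts mass at least $1-p$ on $x$, and each probe moves to $y$ with probability at least $1/2$. Hence

$$q_{h+1}\ge(1-2p)(1-p)q_h+\frac{3p}4\cdot\frac{1-p}2\ge(1-3p)q_h+\frac p4,\tag{C.2}$$

and $q'_{h+1}\ge(1-p)q'_h+3p/8$. By induction, $q_h\ge1/12$ and $q_h'\ge3/8$. ∎

**Lemma C.2 (Coverage).** There is an absolute constant $C_1\ge1$ such that Assumption 3.3 holds with $1/\kappa=C_1(d+m/p+p^{-3})$ in Family I, and with $1/\kappa=C_1(d+1/\beta)$ in Family II.

*Proof.* Fix a policy, a step and $v\in\mathbb R^d$. Let $Z=\mathbb E\langle v,\phi(s_h,a_h)\rangle^2$. We bound $\|v\|_2^2$ by a multiple of $Z$.

Each padding state has probability at least $1/(2d)$, so the padding coordinates contribute at most $2dZ$. By Lemma C.1, for some action $a$,

$$\langle v,\phi(x,a)\rangle^2\lesssim Z,\qquad\langle v,\phi(y,a)\rangle^2\lesssim Z.\tag{C.3}$$

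*Family I.* Put $t_{l,c}=v_{X_{l,c}}+v_Y$. The probes give $\sum_{l,c}t_{l,c}^2\lesssim mZ/p$. Moreover,

$$\langle v,\phi(x,a)-\phi(y,a)\rangle=(1-2p)\Big(\frac1m\sum_lt_{l,a_l}-2v_Y\Big).$$

By Cauchy–Schwarz, $(\frac1m\sum_lt_{l,a_l})^2\lesssim Z/p$. So (C.3) gives $v_Y^2\lesssim Z/p$. Next, $pv_U=\langle v,\phi(y,a)\rangle-(1-p)v_Y$ gives $v_U^2\lesssim Z/p^3$. Finally,

$$\sum_{l,c}v_{X_{l,c}}^2\le2\sum_{l,c}t_{l,c}^2+4mv_Y^2\lesssim mZ/p.$$

*Family II.* For both values of $c$, the probes give

$$(v_{X_c}+v_{Y_c})^2\lesssim Z,\qquad(v_{X_c}+v_Y)^2\lesssim Z/\beta.$$

The first part of (C.3) then gives $v_U^2\lesssim Z$, and the second gives $v_Y^2\lesssim Z$. It follows that $v_{X_c}^2+v_{Y_c}^2\lesssim Z/\beta$. ∎

For a policy $\pi$, let its error rate at step $h$ be

$$\ell_h(\pi)=\frac1m\sum_{l=1}^m\pi_h(a_l\ne\xi_{h,l}\mid x).$$

**Lemma C.3 (Values).** Every instance $\mathcal M$ in either family satisfies

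$$\sigma_{\mathcal M}\le\Delta,\qquad\tau_{\mathcal M}^2\le\eta\Delta^2,\qquad\omega_{\mathcal M}(u)\le\Delta\min\{u,\eta\}.\tag{C.4}$$

Moreover, every policy $\pi$ satisfies

$$\mathbb E\big[V_1^\star(s_1)-V_1^\pi(s_1)\big]\gtrsim\eta\Delta\sum_{h\le H/2}\gamma^{h-1}\ell_h(\pi).\tag{C.5}$$

*Proof.* **Robust backups.** Let $G_h^\pi=V_h^\pi(x)-V_h^\pi(y)$, so $G^\pi_{H+1}=0$. Suppose $G^\pi_{h+1}\ge0$. By (3.1), the backups of $V^\pi_{h+1}$ are:

- $\gamma V^\pi_{h+1}(y)$ for the factor $Y$;
- $\gamma V^\pi_{h+1}(x)$ for a good $X$-factor;
- $\gamma V^\pi_{h+1}(x)-\eta G^\pi_{h+1}$ for a bad $X$-factor.

In Family II, each factor $Y_c$ has the same backup as $Y$, because $\eta\le\rho$. The factor $U$ has equal weight at $x$ and $y$. Therefore

$$G_h^\pi=(1-2p)\big[b+(\gamma-\eta\ell_h(\pi))G^\pi_{h+1}\big]\ge0.$$

For each probe $o$,

$$V_h^\pi(o)=\gamma V^\pi_{h+1}(y)+\tfrac12\big[b+(\gamma-\eta\,\mathbb I\{o\text{ is bad at }h\})G^\pi_{h+1}\big].\tag{C.6}$$

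The same induction shows that playing $\xi_h$ is optimal, and

$$G_h^\star=(1-2p)b\sum_{t=0}^{H-h}\big((1-2p)\gamma\big)^t\le\frac b{2p}\le\Delta.$$

For $h\le H/2$, the sum defining $G^\star_{h+1}$ has at least $H/2\ge N/2$ terms. Also $1-(1-2p)\gamma\le2p+\rho\le2/N$. By (C.1),

$$G^\star_{h+1}\ge\frac13\cdot\frac\Delta{3N}\cdot\frac N4=\frac\Delta{36}.\tag{C.7}$$

**Variances.** Under each factor, $V^\star_{h+1}$ takes at most two values. For a contaminated factor, they differ by at most $\Delta$, and one has mass $\eta$. For $U$, they differ by at most $\eta\Delta/2$, by (C.6). All other factors are point masses. This proves the bounds on $\tau_{\mathcal M}$ and $\omega_{\mathcal M}$.

Let $M_h=\max_o|V_h^\star(o)-V_h^\star(y)|$, with the maximum over probes. We have

$$V_h^\star(y)=\gamma V^\star_{h+1}(y)+p\big(\mathcal T_{h,U}V^\star_{h+1}-\gamma V^\star_{h+1}(y)\big).$$

Comparing with (C.6) gives

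$$M_h\le\tfrac12(b+\Delta)+pM_{h+1}\le\tfrac23\Delta+\tfrac13M_{h+1}.$$

Hence $M_h\le\Delta$. All active values are thus within $\Delta$ of $V_h^\star(y)$, which proves $\sigma_{\mathcal M}\le\Delta$.

**Suboptimality.** Define a kernel $\check P$ by moving mass $\rho$ from each active factor to $s_f$. Take this mass from $x$ before $y$. For $U$ at step $h$, take it from the probes that are good at step $h+1$ before the bad ones.

By $G^\pi\ge0$ and (C.6), this removes the highest-valued mass for every policy. So $\check P$ attains every robust backup, and robust values coincide with ordinary values under $\check P$. The performance difference identity gives

$$\mathbb E\big[V_1^\star(s_1)-V_1^\pi(s_1)\big]=\sum_{h=1}^H\mathbb P^{\check P}_\pi(s_h=x)\,(1-2p)\,\eta\,G^\star_{h+1}\,\ell_h(\pi).$$

Under $\check P$, every active state remains active with probability exactly $\gamma$. Conditioned on this, each $X$-factor puts mass at least $1-\eta/\gamma\ge1-p$ on $x$, and the total probe mass evolves as before. Thus (C.2) holds for the conditioned chain, and $\mathbb P^{\check P}_\pi(s_h=x)\ge\gamma^{h-1}/24$. Together with (C.7), this proves (C.5). ∎

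### C.3 Reduction to Hypothesis Testing

Fix an algorithm, and let $\mathbb P_\xi$ be the law of its $K$ episodes. The next lemma is an application of Assouad's method.

**Lemma C.4.** Suppose $\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi'})\le1/2$ whenever $\xi$ and $\xi'$ differ in one entry. Then $\max_\xi\mathbb E_\xi\mathrm{AveSubopt}(K)\gtrsim L\eta\Delta$.

*Proof.* Let $\xi,\xi'$ differ in entry $(h,l)$. By Pinsker's inequality, their laws are within TV distance $1/2$. So for every $k$,

$$\mathbb E_\xi\,\pi_h^k(a_l\ne\xi_{h,l}|x)+\mathbb E_{\xi'}\,\pi_h^k(a_l\ne\xi'_{h,l}|x)\ge\tfrac12.$$

Averaging over a uniform $\xi$ gives $\mathbb E\,\ell_h(\pi^k)\ge1/4$. By (C.1), $\sum_{h\le H/2}\gamma^{h-1}\ge L/6$. Now apply (C.5). ∎

By the chain rule, the divergence above is the expected sum, over episodes, of the divergences of the step-$h$ transitions. We bound each by the $\chi^2$-divergence.

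Flipping $\xi_{h,l}$ changes the probabilities of $x$ and $y$ from $o_{l,\pm1}$ by $\eta/2$. Both probabilities are at least $1/3$. Hence

$$\text{a step-$h$ visit to }o_{l,\pm1}\text{ contributes at most }2\eta^2.\tag{C.8}$$

It remains to choose $\Delta$. Given a target resolution $u_0\ge\eta$, set

$$\Delta=\min\{\sigma,\ \tau/\sqrt{u_0}\}\ \text{ for }\mathfrak R_{\rm var},\qquad\Delta=\min\{\sigma,\ \psi(u_0)/u_0\}\ \text{ for }\mathfrak R_{\rm spr}.\tag{C.9}$$

If $\Delta=0$, there is nothing to prove. Otherwise (C.4) places the instances in the required class. For $\mathfrak R_{\rm spr}$, this uses $\psi(u_0)\min\{u/u_0,1\}\le\psi(u)$, which holds for every profile.

### C.4 Proof of Theorem 5.2

Take $c_0=1/(32C_1)$.

**Part (a).** Use Family I with

$$u_0=\sqrt{d/K},\qquad\eta=u_0/26,\qquad m=\lceil d/(6N)\rceil,$$

and $\Delta$ from (C.9). Then $N\le\min\{L,d^{1/3}\}$. The condition $K\ge dL^2$ gives $\eta\le p/4$, and $d\ge8$ gives $2m+3\le d$. Since $m/p\le4d$ and $p^{-3}\le27d$, Lemma C.2 gives coverage $c_0/d$.

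Flip one entry $\xi_{h,l}$. For any action at $x$, the probabilities of moving to $x$ and to $y$ change by at most $\eta/m$. They are at least $p/2$ and $p$, respectively. So a visit to $x$ contributes at most $3\eta^2/(pm^2)$.

The probes $o_{l,\pm1}$ are visited at step $h$ with probability at most $p/m$. No other transition changes. By (C.8),

$$\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi'})\le K\eta^2\Big(\frac3{pm^2}+\frac{2p}m\Big)\le K\eta^2\Big(\frac{324N^3}{d^2}+\frac4d\Big)\le\frac{328}{676}<\frac12.$$

Lemma C.4 gives a lower bound of order $Lu_0\Delta$, which is the claim.

**Part (b).** We use deterministic instances, for which $\sigma_{\mathcal M}$, $\tau_{\mathcal M}$ and $\omega_{\mathcal M}$ all vanish. Let $m=\lfloor(d-1)/2\rfloor$, $\mathcal A=\{\pm1\}$ and $\xi\in\{\pm1\}^m$. The states are $x_l$ and $o_{l,c}$, for $l\in[m]$ and $c=\pm1$, together with $d-2m$ padding states. Set

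$$\phi(x_l,a)=\mathbf 1_{(l,a)},\qquad\phi(o_{l,c},a)=\mathbf 1_{(l,c)}.$$

At step 1, factor $(l,c)$ is the point mass at $o_{l,c\xi_l}$, and all rewards are zero. At later steps, it is the point mass at $o_{l,c}$, with reward $\mathbb I\{c=1\}$. The initial state is uniform on all $m+d$ states.

The trajectories that start outside $\{x_1,\dots,x_m\}$ put mass $1/(m+d)$ on each coordinate at each step. So coverage holds with constant $1/(2d)\ge c_0/d$. By (C.1), playing $a\ne\xi_l$ at $x_l$ loses $\sum_{t=1}^{H-1}\gamma^t\ge L/16$.

Draw $\xi$ uniformly, and fix $l$ and an episode $k\le1+d/6$. With probability at least $1-3(k-1)/d\ge1/2$, no earlier episode started in $\{x_l,o_{l,1},o_{l,-1}\}$. On this event the history is independent of $\xi_l$, so the learner errs at $x_l$ with probability $1/2$.

An episode starts at some $x_l$ with probability at least $1/5$. Each such episode $k\le K$ therefore has expected suboptimality $\gtrsim L$, and there are at least $\min\{K,d/6\}$ of them. ∎

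### C.5 Proof of Theorem 5.4

Use Family II with

$$u_0=\bar\epsilon,\qquad\eta=\frac{\bar\epsilon}{12\sqrt{C_1}},\qquad\beta=2C_1\kappa,$$

and $\Delta\le1$ from (C.9). Then $\eta\le\min\{\rho,1/12\}$ and $\beta\le1/4$. Also $C_1(d+1/\beta)\le1/\kappa$, so Lemma C.2 gives coverage $\kappa$.

Only transitions from $o_{\pm1}$ depend on $\xi$. At any step, these states are visited with probability at most $2\beta$. By (C.8),

$$\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi'})\le4K\beta\eta^2=8C_1\kappa K\eta^2\le\frac12.$$

Lemma C.4 gives a lower bound of order $L\bar\epsilon\Delta$, which is the claim. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1).** Let $\phi^1,\dots,\phi^n\in\mathbb R^d$ be independent, with $\|\phi^k\|_2\le1$ and $\mathbb E\phi^k\phi^{k\top}\succeq\kappa I$. Then $\lambda_{\min}(\sum_k\phi^k\phi^{k\top})\ge n\kappa/2$ with probability at least $1-de^{-n\kappa/8}$.

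**Lemma D.2 (Bernstein's inequality).** Let $Z_k$ be independent, centered and bounded by $M$ in absolute value, with $\sum_k\mathbb EZ_k^2\le v^2$. Then $|\sum_kZ_k|\le v\sqrt{2\iota}+\frac23M\iota$ with probability at least $1-2e^{-\iota}$.

The last lemma is a weighted inequality of Dvoretzky–Kiefer–Wolfowitz type. Its proof uses standard tools (see Boucheron, Lugosi and Massart, 2013).

**Lemma D.3.** Let $X_1,\dots,X_n$ be independent, $w\in\mathbb R^n$ and $\iota\ge1$. For fixed measurable functions $G,F_0,F_1$ with $G$ bounded, put $F_t=(1-t)F_0+tF_1$ and $f_\alpha=G\int_0^1\mathbb I\{F_t\le\alpha\}\,dt$. With probability at least $1-e^{-\iota}$,

$$Z:=\sup_\alpha\Big|\sum_kw_k\big(f_\alpha(X_k)-\mathbb Ef_\alpha(X_k)\big)\Big|\le6\sqrt\iota\,\|G\|_\infty\|w\|_2.$$

*Proof.* Let $\varsigma_k$ be independent random signs. Symmetrization gives

$$\mathbb EZ\le2\int_0^1\mathbb E\sup_\alpha\Big|\sum_k\varsigma_kw_kG(X_k)\,\mathbb I\{F_t(X_k)\le\alpha\}\Big|\,dt.$$

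Fix $t$ and the $X_k$, and sort the indices by $F_t(X_k)$. The inner supremum is at most the largest absolute partial sum of a martingale. By Doob's $L^2$ inequality, its expectation is at most $2\|G\|_\infty\|w\|_2$. Thus $\mathbb EZ\le4\|G\|_\infty\|w\|_2$.

Changing $X_k$ changes $Z$ by at most $2\|G\|_\infty|w_k|$. By McDiarmid's inequality, $Z\le\mathbb EZ+\sqrt{2\iota}\,\|G\|_\infty\|w\|_2$ with probability at least $1-e^{-\iota}$. Finally, $4+\sqrt{2\iota}\le6\sqrt\iota$. ∎

## References

- Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Ghosh, D., Atia, G. K. and Wang, Y. (2025). Online robust reinforcement learning with general function approximation. arXiv:2512.18957.
- Goyal, V. and Grand-Clément, J. (2023). Robust Markov decision processes: Beyond rectangularity. *Mathematics of Operations Research* 48.
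- Gu, J., He, Y., Liu, Z. and Xu, P. (2025). Policy regularized distributionally robust Markov decision processes with linear function approximation. arXiv:2510.14246.
- He, J., Zhao, H., Zhou, D. and Gu, Q. (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
- Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research* 30.
- Liu, Z., Wang, W. and Xu, P. (2024). Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521.
- Liu, Z. and Xu, P. (2024a). Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. arXiv:2402.15399.
- Liu, Z. and Xu, P. (2024b). Minimax optimal and computationally efficient algorithms for distributionally robust offline reinforcement learning. arXiv:2403.09621.
- Lu, M., Zhong, H., Zhang, T. and Blanchet, J. (2024). Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. arXiv:2404.03578.
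- Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics* 49.
- Ma, X. et al. (2022). Distributionally robust offline reinforcement learning with linear function approximation. arXiv:2209.06620.
- Maiboroda, R. and Sugakova, O. (2012). Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. *Journal of Nonparametric Statistics* 24.
- Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M. and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
- Sidford, A., Wang, M., Wu, X. and Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.
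- Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
- Wang, H., Shi, L. and Chi, Y. (2024). Sample complexity of offline distributionally robust linear Markov decision processes. arXiv:2403.12946.
- Xiong, W., Zhong, H., Shi, C., Shen, C., Wang, L. and Zhang, T. (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. *ICLR*.
- Zanette, A. and Brunskill, E. (2019). Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*.
- Zhao, Q., Di, Q., He, J., Zhao, H., Ji, K. and Gu, Q. (2026). Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
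- Zheng, Z. and Lin, Y. (2025). Distributionally robust online Markov game with linear function approximation. arXiv:2511.07831.
- Zhou, D., Gu, Q. and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
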